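# Causal Inference by Gating Experiments: Recovering the Hidden Propensities of Event Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study surrogate experiments in which each surrogate is a stream of events in continuous time, and the experimenter can only suppress events during chosen intervals. We assume that each surrogate has a positive, left-continuous intensity given its past, its parents, and arbitrary latent variables. The other observed variables are finite, with positive mechanisms. We prove that the family of all such *gating experiments* carries exactly the same information as observing each unit's latent intensity path. Hence the effect of forcing events is identifiable, for almost every event pattern, from experiments that only withhold them. Moreover, if the intensity of a baseline surrogate determines its latent parents, these can be adjusted for even when the surrogate affects every other variable. We give a necessary and sufficient graphical condition for identification in this setting, and a complete algorithm. Finally, we show that no finite family of schedules can replace the full family, and that $m$ ordinary binary surrogates preceding treatment generically overcome exactly $2^m-2$ latent types when treatment and outcome have enough values.

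## 1 Introduction

An investigator who cannot manipulate a cause $X$ can often manipulate something else. How much such an experiment reveals about the effect of $X$ is a basic question of causal inference.

For passive data, identifiability is settled by the *do*-calculus [Pearl, 1995], the C-component decomposition [Tian and Pearl, 2002], and the associated completeness theorems [Shpitser and Pearl, 2006; Huang and Valtorta, 2006]. [Bareinboim and Pearl, 2012] added experiments on all subsets of a surrogate set $\mathbf Z$, and called the resulting problem $z$-identifiability (*zID*). Their theory now extends to arbitrary lists of experiments [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022] and to ancestral margins [Lee and Shpitser, 2020].

In all of this work, an experiment helps by deleting the mechanism of the surrogate. It does nothing about a latent common cause of $X$ and its child $Y$. Take the running example of [Bareinboim and Pearl, 2012], with diet $Z$, cholesterol $X$, and heart disease $Y$. Suppose that diet may act on the heart directly, and that an unmeasured constitution $U$ affects all three variables (Fig. 1(a)). Then $P(y\mid do(x))$ is not $z$-identifiable. Diet is not an instrument either, since it violates the exclusion restriction.

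| | Directed edges | Latent variables |
|---|---|---|
| (a) | $Z\to X\to Y$, $Z\to Y$ | $U\to Z,X,Y$ |
| (b) | $Z\to Y$ | $U\to Z,Y$ |
| (c) | as in (a) | $U\to Z,X,Y$; $\;U'\to X,Y$ |
| (d) | $X\to W\to Y$; $\;Z\to X,W,Y$ | $U\to Z,X,W,Y$; $\;U'\to X,Y$ |

*Figure 1: Four diagrams with a surrogate $Z$. The target is the effect of $Z$ on $Y$ in (b), and of $X$ on $Y$ in the others.*

A diet, however, unfolds in time, and it can be controlled for part of that time. Let $Z$ be the set of moments at which a subject eats a certain food. Let $\Lambda(t)$ be the subject's rate of doing so at time $t$. This rate is an unknown function of $U$ and of past consumption, and is never observed. Now make the food unavailable during a set of times $A$, and call the resulting distribution $P_A$. For records with no event in $A$, we will see that

$$\frac{dP_A}{dP}(z,x,y)=E\Big[\exp\int_A\Lambda(t)\,dt\;\Big|\;z,x,y\Big].\tag{1}$$

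Both regimes are evaluated at the same realized diet $z$, so direct effects of diet do not disturb this identity. As $A$ varies, the right side traces out the moment generating functional of $\Lambda$ given the whole record. The experiments therefore determine the joint law of $(Z,X,Y,\Lambda)$. If different constitutions produce different rate paths, then

$$P(y\mid do(x))=E\big[P(y\mid x,Z,\Lambda)\big].\tag{2}$$

It may seem that the subject's diet has simply been used to measure $U$. It has not. The laws of $Z$ under different values of $U$ are mutually absolutely continuous, so no record determines its own $U$. Nor would it suffice to randomize the entire diet, or to use any fixed finite set of schedules (Theorem 5).

Earlier methods for adjusting for a latent confounder rely on absent arrows. Proxy methods require variables that do not affect the treatment or the outcome [Kuroki and Pearl, 2014; Miao, Geng, and Tchetgen Tchetgen, 2018; Guo et al., 2026]. Mixture methods require conditional independences and finitely many latent types [Allman, Matias, and Rhodes, 2009; Allman et al., 2015; Gordon et al., 2023]. Reconstructing each unit's confounder from its observed causes [Wang and Blei, 2019] conflicts with positivity [D'Amour, 2019].

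The closest ideas come from event history analysis. Laplace transforms identify a scalar frailty under proportional hazards [Elbers and Ridder, 1982], and with it the effects of timed treatments [Abbring and van den Berg, 2003]. The law of a Cox process determines the law of its random intensity [Kallenberg, 2017], but there the events do not influence the intensity. Likelihood ratios for interventions on intensities appear in [Røysland, 2011]. We borrow these tools, but assume no proportionality, and we let events affect both later events and all outcomes. To our knowledge, the resulting equivalence between experiments and latent intensities is new.

Our contributions are listed below. The first three concern the models of Definition 1, in which surrogates have positive, left-continuous intensities and the other observed variables are finite with positive mechanisms.

- We prove that the family of gating experiments is equivalent to observing the intensity paths (Theorem 1). So withholding events identifies the effect of forcing them, for almost every pattern, under arbitrary confounding (Corollary 1).
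- We give a necessary and sufficient graphical condition for identification, for arbitrary $\mathbf X,\mathbf Y,\mathbf Z$ (Theorem 2). It allows the optional assumption that the intensities in an ancestral baseline set determine that set's latent parents.
- We give a sound and complete algorithm (Theorems 3 and 4), and show that finitely many schedules do not suffice (Theorem 5).
- For $m\ge2$ ordinary binary surrogates that precede $X$ and $Y$ in a complete diagram with $k\ge2$ latent types, we show that the effect is generically identifiable exactly when $k\le 2^m-2$. This assumes that $(X,Y)$ has at least $k$ values (Theorem 6).

## 2 Notation and Definitions

We use structural causal models [Pearl, 2000]. A diagram $G$ is a directed acyclic graph on observed variables $\mathbf V$ and latent roots $\mathbf U$. We often write $i$ for $V_i$. The observed and latent parents of $i$ take values $pa_i$ and $u_i$. The set $An(\mathbf S)$ consists of $\mathbf S$ and its observed ancestors. Two observed variables are joined by a bidirected edge if they share a latent parent. The *C-components* of a set $\mathbf S$ are its maximal subsets connected by bidirected edges within $\mathbf S$.

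Fix a set of surrogates $\mathbf Z\subseteq\mathbf V$. A variable outside $\mathbf Z$ has a finite domain, and $\mu_i$ is the uniform distribution on it. A surrogate $Z_i$ is a finite set of event times in its own window, rescaled to $(0,1]$, and $\mu_i$ is the law of the unit-rate Poisson process. Products of the $\mu_i$ are denoted by $\mu$.

**Definition 1** (Model). *A model for $G$ consists of the following measurable objects.*

1. *Independent latent variables with values in arbitrary standard Borel spaces.*
2. *For $i\notin\mathbf Z$, a conditional density $f_i(v_i\mid pa_i,u_i)>0$ with respect to $\mu_i$.*
3. *For $i\in\mathbf Z$, an intensity $\lambda_i$. For all $z,pa_i,u_i$, the path $\ell(t)=\lambda_i(t,\,z\cap(0,t),\,pa_i,u_i)$ is positive, left-continuous, and at most $c(pa_i,u_i)\,(1+|z\cap(0,t)|)$ for some finite $c$.*

The growth bound rules out infinitely many events. By the likelihood formula for point processes [Daley and Vere-Jones, 2003, Sec. 7.2], the conditional density of a surrogate is

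$$f_i(z\mid pa_i,u_i)=L(z,\ell):=\exp\Big(1-\int_0^1\ell\Big)\prod_{t\in z}\ell(t).\tag{3}$$

Given $\mathbf U$, the density of $\mathbf V$ is $\prod_i f_i$. The *hard* intervention $do(\mathbf x)$ fixes $\mathbf X$ and deletes its factors, giving the law $P_{\mathbf x}$.

The *hidden propensity* $\Lambda_i$ is the path $\ell$ evaluated at the unit's own events, parents, and latent variables. We write $\Lambda_i(A)=\int_A\Lambda_i(t)\,dt$ and $\boldsymbol\Lambda=(\Lambda_i)_{i\in\mathbf Z}$. We regard $\Lambda_i$ as a random element of $C[0,1]$ through its indefinite integral. By left-continuity, each value $\Lambda_i(t)$ is a left derivative of that integral. So $L(Z_i,\Lambda_i)$ is a measurable function of $(\mathbf V,\boldsymbol\Lambda)$.

The latent variables may contain the noise of an entire hidden process that reacts to the events. What Definition 1 requires is that they set the rate of events and leave the exact timing to chance.

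**Definition 2** (Gating experiment). *A schedule is a tuple $A=(A_i)_{i\in\mathbf Z}$, where each $A_i$ is a finite union of dyadic cells $(j2^{-n},(j+1)2^{-n}]$. The gating experiment with schedule $A$ sets $\lambda_i$ to zero at times in $A_i$ and changes nothing else. The resulting law of $\mathbf V$ is $P_A$.*

Like any intervention, a gate acts only through the variable it targets, so a suppressed event leaves no trace. The empty schedule gives the observational law $P$. There are countably many schedules, so a single trial that draws and records a random schedule for each subject can cover them all.

Next we state the assumption behind (2).

**Definition 3** (Revealing baseline). *A baseline is a set $\mathbf B\subseteq\mathbf V$ with $An(\mathbf B)=\mathbf B$. Let $\mathbf U_{\mathbf B}$ be the latent variables with a child in $\mathbf B$. Let $T$ consist of the values of $\mathbf B$ and the paths $\Lambda_i$ for $i\in\mathbf B\cap\mathbf Z$. A model is $\mathbf B$-revealing if $\mathbf U_{\mathbf B}=\varphi(T)$ almost surely for some measurable $\varphi$.*

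The function $\varphi$ is unknown and may differ between models. Every model is $\emptyset$-revealing.

**Definition 4** (Gate-identifiability). *Let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint; either may meet $\mathbf Z$. Let $\mathbf B$ be a baseline with $\mathbf X\cap\mathbf B\subseteq\mathbf Z$. The effect of $\mathbf X$ on $\mathbf Y$ is gate-identifiable given $\mathbf B$ if any two $\mathbf B$-revealing models for $G$ that agree on every $P_A$ also agree on the law of $\mathbf Y$ under $do(\mathbf x)$, for $\mu$-almost every $\mathbf x$.*

If $\mathbf X$ contains no surrogate, "almost every" means "every".

## 3 Characterizing Gate-Identifiability

We first determine exactly what the experiments contain. This step does not use Definition 3.

**Theorem 1.** *Let $\delta>0$. For two models for $G$, the following are equivalent.*

*a. They agree on $P_A$ for every schedule $A$.*

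*b. They agree on $P_A$ for every schedule in which each $A_i$ has total length at most $\delta$.*

*c. They agree on the observational law of $(\mathbf V,\boldsymbol\Lambda)$.*

*Proof.* Gating replaces $\ell$ in (3) by $\ell\cdot 1_{A_i^c}$. This multiplies $f_i$ by $1\{z\cap A_i=\emptyset\}\exp\int_{A_i}\ell$. Hence

$$\frac{dP_A}{dP}(\mathbf v)=1\{z_i\cap A_i=\emptyset\text{ for all }i\}\;E\Big[\exp\sum_{i\in\mathbf Z}\Lambda_i(A_i)\;\Big|\;\mathbf V=\mathbf v\Big].\tag{4}$$

So (c) implies (a), and (a) clearly implies (b).

Assume (b), and take $\delta\le1$ without loss of generality. The two models share $P$. Choose regular conditional laws of $\boldsymbol\Lambda$ given $\mathbf V$ in each. As there are countably many schedules, for $P$-almost every $\mathbf v$ the following hold for all schedules that avoid the events of $\mathbf v$:

- the conditional expectation in (4) is finite in both models, because each $P_A$ is a probability measure;
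- it has the same value in both models if the schedule is as in (b).

Fix such a $\mathbf v$ and a level $n$. Let $\mathcal I_n$ be the set of pairs $(i,I)$ where $I$ is a dyadic cell of length $2^{-n}$ that contains no event of $z_i$. Let $h\in[0,\delta]^{\mathcal I_n}$ have dyadic rational coordinates.

For $r\ge n$, define a schedule $A^r$ as follows. For each $(i,I)\in\mathcal I_n$, cut $I$ into cells of length $2^{-r}$, and put the initial fraction $h_{i,I}$ of each into $A^r_i$. This schedule avoids the events of $\mathbf v$ and is as in (b). Moreover,

$$\sum_i\Lambda_i(A_i^r)\longrightarrow\sum_{(i,I)\in\mathcal I_n}h_{i,I}\,\Lambda_i(I)\qquad(r\to\infty).$$

This convergence is clear for dyadic step functions. It extends to all integrable paths because those functions are dense in $L^1$.

The exponential of the left side is at most $\exp\sum_{\mathcal I_n}\Lambda_i(I)$, which is conditionally integrable by the first property above. By dominated convergence, the two models agree on

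$$E\Big[\exp\sum_{\mathcal I_n}h_{i,I}\,\Lambda_i(I)\;\Big|\;\mathbf v\Big].$$

By continuity they agree on it for all $h\in[0,\delta]^{\mathcal I_n}$. A probability law on a Euclidean space is determined by its moment generating function on any nonempty open set where that function is finite. So the vector $(\Lambda_i(I))_{\mathcal I_n}$ has the same conditional law in both models.

Finally, the sum of $\Lambda_i(I)$ over the cells $I\subseteq(0,t]$ with $(i,I)\in\mathcal I_n$ tends to $\Lambda_i((0,t])$ as $n\to\infty$. Indeed, the omitted set has length at most $(|z_i|+1)2^{-n}$. Thus the integrated paths have the same finite-dimensional conditional distributions in both models, which proves (c). $\square$

By (b), gates that are shut for an arbitrarily small fraction of the time already carry all the information.

**Corollary 1.** *For every $\mathbf Z'\subseteq\mathbf Z$, the gating experiments determine $P_{\mathbf z'}$ for $\mu$-almost every $\mathbf z'$. For every measurable $\psi\ge0$,*

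$$\iint\psi(\mathbf v)\,P_{\mathbf z'}(d\mathbf v)\,\mu(d\mathbf z')=E\Big[\frac{\psi(\mathbf V)}{\prod_{i\in\mathbf Z'}L(Z_i,\Lambda_i)}\Big].$$

*Proof.* The denominator is positive and cancels the factors $f_i$, $i\in\mathbf Z'$. The right side is determined by Theorem 1. $\square$

This is inverse probability weighting by a propensity that is observed for no unit. In Fig. 1(b), it says that a trial which only randomizes access to a treatment identifies the effect of imposing the treatment on the whole population. With a binary offer of treatment, such a trial in general gives only bounds [Balke and Pearl, 1997].

We turn to variables that cannot even be gated. The next lemma shows that Definition 3 puts no bound on the dimension of the confounder.

**Lemma 1.** *Let $\mathbf B=\{Z\}$, where the surrogate $Z$ has no observed parents, and let $\mathbf U_{\mathbf B}$ range over a compact metric space $(\mathcal U,d)$. Among the positive continuous functions $g$ on $[0,1]\times\mathcal U$, with the uniform norm, there is a dense $G_\delta$ set for which every model with $\lambda(t,\emptyset,u)=g(t,u)$ is $\mathbf B$-revealing.*

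*Proof.* Let $\mathcal O_n$ be the set of $g$ such that $g(\cdot,u)$ and $g(\cdot,u')$ differ somewhere on $[0,1/n]$ whenever $d(u,u')\ge1/n$. It is open by compactness.

To see that it is dense, first interpolate a given $g$ linearly in $t$ on a fine grid containing $0$ and $1/n$. Then add $\varepsilon\sum_j b_j(t)\,d(u,u_j)$. Here $\{u_j\}$ is a finite $1/(3n)$-net, and the $b_j\ge0$ are nonzero continuous bumps with disjoint supports in $(0,1/n)$ that avoid the grid. Suppose the new paths of $u$ and $u'$ agree on $[0,1/n]$. They agree at the grid points, so their interpolated parts agree on this interval. Then $d(u,u_j)=d(u',u_j)$ for all $j$, and so $d(u,u')\le2/(3n)$.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is dense. For $g$ in this set, distinct values of $u$ give paths that differ on every initial interval. The path $\Lambda$ equals $g(\cdot,u)$ until the first event. So $(z,u)\mapsto(z,\Lambda)$ is an injective Borel map, and it has a measurable inverse by the Lusin–Souslin theorem. $\square$

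Let $G^-$ be $G$ with the latent variables $\mathbf U_{\mathbf B}$ deleted. From now on, bidirected edges and C-components refer to $G^-$. No bidirected edge touches $\mathbf B$. Let $\mathbf C$ be $An(\mathbf Y)$ in the diagram with $\mathbf X$ removed. The obstruction to identification is a variant of the hedge of [Shpitser and Pearl, 2006].

**Definition 5** ($\mathbf Z$-free hedge). *A pair $(\mathbf K,\mathbf F)$ is a $\mathbf Z$-free hedge if $\mathbf K$ is a C-component of $\mathbf C$, the set $\mathbf F\supsetneq\mathbf K$ is connected by bidirected edges, and each member of $\mathbf F\setminus\mathbf K$ lies outside $\mathbf Z$ and has a child in $\mathbf F$.*

**Theorem 2.** *Let $\mathbf X,\mathbf Y,\mathbf B$ be as in Definition 4. The effect of $\mathbf X$ on $\mathbf Y$ is gate-identifiable given $\mathbf B$ if and only if $G^-$ has no $\mathbf Z$-free hedge.*

*Proof.* This follows from Theorems 3 and 4 in the next section. $\square$

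For example, take $\mathbf B=\{Z\}$. In Fig. 1(a), $G^-$ has no bidirected edge, and the effect is given by (2). In Fig. 1(c), the variable $U'$ does not affect the surrogate, and $(\{Y\},\{X,Y\})$ is a $\mathbf Z$-free hedge. In Fig. 1(d), the edge $X\leftrightarrow Y$ remains but $X$ has no child in $\{X,Y\}$. The effect is then obtained by a front-door adjustment within levels of $(Z,\Lambda)$. None of these three effects is $z$-identifiable.

## 4 A Complete Algorithm for Gate-Identifiability

Our strategy is to condition on $T$, remove surrogates by weighting, and then apply the C-component operations of [Tian and Pearl, 2002].

Let $\mathbf O=\mathbf V\setminus\mathbf B$ and $\mathbf U'=\mathbf U\setminus\mathbf U_{\mathbf B}$. For $\mathbf S\subseteq\mathbf O$ and a value $\tau$ of $T$, define

$$Q_{\mathbf S}(\tau,\mathbf o)=\int\prod_{i\in\mathbf S}f_i(v_i\mid pa_i,u_i)\,P(d\mathbf u'),$$

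where the values of $\mathbf B$ are read from $\tau$ and $\mathbf u_{\mathbf B}=\varphi(\tau)$. This function is positive. It integrates to one against $\mu(d\mathbf o)$, so it is finite almost everywhere.

**Lemma 2.** *The following hold in every $\mathbf B$-revealing model.*

*a. If $\mathbf S\subseteq\mathbf O$ and $\mathbf O\setminus\mathbf S\subseteq\mathbf Z$, then for every measurable $\psi\ge0$,*

$$E\int\psi(T,\mathbf o)\,Q_{\mathbf S}(T,\mathbf o)\,\mu(d\mathbf o)=E\Big[\frac{\psi(T,\mathbf O)}{\prod_{i\in\mathbf O\setminus\mathbf S}L(Z_i,\Lambda_i)}\Big].$$

*b. If $j\in\mathbf S$ has no child in $\mathbf S$, then $Q_{\mathbf S\setminus\{j\}}=\int Q_{\mathbf S}\,d\mu_j$.*

*c. If $\mathbf D$ is a C-component of $\mathbf S$, then $Q_{\mathbf D}=\prod_{i\in\mathbf D}Q_{\mathbf S_{\le i}}/Q_{\mathbf S_{<i}}$ almost everywhere. Here $\mathbf S_{\le i}$ and $\mathbf S_{<i}$ are initial segments of $\mathbf S$ in a topological order, and their $Q$-functions are obtained from $Q_{\mathbf S}$ by (b).*

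*d. For every measurable $\psi\ge0$, with $\mathbf K$ ranging over the C-components of $\mathbf C\cap\mathbf O$,*

$$\iint\psi(\mathbf x,\mathbf y)\,P_{\mathbf x}(d\mathbf y)\,\mu(d\mathbf x)=E\Big[\frac{\int\psi\prod_{\mathbf K}Q_{\mathbf K}(T,\mathbf o)\,\mu(d\mathbf o)}{\prod_{i\in\mathbf X\cap\mathbf B}L(Z_i,\Lambda_i)}\Big].$$

*On the right, the arguments of $\psi$ are read from $(T,\mathbf o)$.*

*Proof.* (a) The set $\mathbf B$ is ancestral and its latent parents all lie in $\mathbf U_{\mathbf B}$, so $T$ is independent of $\mathbf U'$. Given $(T,\mathbf U')$, the density of $\mathbf O$ is $\prod_{i\in\mathbf O}f_i$. The denominator cancels the factors outside $\mathbf S$.

(b) Only $f_j$ involves $v_j$, and it integrates to one.

(c) No member of $\mathbf U'$ has children in both $\mathbf D$ and $\mathbf S\setminus\mathbf D$. So $Q_{\mathbf S'}=Q_{\mathbf S'\cap\mathbf D}\,Q_{\mathbf S'\setminus\mathbf D}$ for every $\mathbf S'\subseteq\mathbf S$. The ratio for $i\in\mathbf D$ is therefore $Q_{\mathbf D_{\le i}}/Q_{\mathbf D_{<i}}$, and the product telescopes.

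(d) The left side is the integral of $\psi\prod_{i\notin\mathbf X}f_i$ against $\mu(d\mathbf v)P(d\mathbf u)$. All observed parents of $\mathbf B\cup\mathbf C$ lie in $\mathbf B\cup\mathbf C\cup\mathbf X$. So the factors outside $\mathbf B\cup\mathbf C$ integrate out in reverse topological order. Integrating over $\mathbf u'$ turns the factors in $\mathbf C\cap\mathbf O$ into $\prod_{\mathbf K}Q_{\mathbf K}$. The factors left are those in $\mathbf B\setminus\mathbf X$. They form the observational density of $\mathbf B$ given $\mathbf U_{\mathbf B}$, divided by the factors in $\mathbf X\cap\mathbf B\subseteq\mathbf Z$. $\square$

```
function GATE-ID(X, Y, Z, B, G)
OUTPUT: an expression for the effect in terms of the law of (V, Λ),
        or FAIL(K, S).

1  Form G⁻, C and O.
2  for each C-component K of C ∩ O:
3      S ← O \ (Z \ K).                                  [Lemma 2a]
4      S ← the C-component of S that contains K.         [Lemma 2c]
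5      if some j in S \ K has no child in S,
           S ← S \ {j} and go to line 4.                 [Lemma 2b]
6      if S ≠ K, FAIL(K, S).
7  return the expression in Lemma 2d.
```

*Figure 2: The algorithm. Whenever $\mathbf S$ changes, $Q_{\mathbf S}$ is updated by the indicated part of Lemma 2.*

Each return to line 4 removes a variable, so the graphical steps take polynomial time.

**Theorem 3** (soundness). *If GATE-ID returns an expression, then the effect is gate-identifiable given $\mathbf B$ and the expression is correct.*

*Proof.* Correctness is Lemma 2. Take two $\mathbf B$-revealing models that agree on every $P_A$. By Theorem 1 they share the law of $(\mathbf V,\boldsymbol\Lambda)$, and hence the law of $T$. By Lemma 2a, their functions $Q_{\mathbf S}$ at line 3 agree almost everywhere for the product of that law with $\mu$. Lines 4 and 5 preserve this agreement. So the models agree on every $Q_{\mathbf K}$, and Lemma 2d gives the same effect for almost every $\mathbf x$. $\square$

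**Theorem 4** (completeness). *If GATE-ID fails, the pair it reports is a $\mathbf Z$-free hedge. If a $\mathbf Z$-free hedge exists, the effect is not gate-identifiable given $\mathbf B$.*

*Proof.* At line 6, the set $\mathbf S$ is connected by line 4. Each member of $\mathbf S\setminus\mathbf K$ lies outside $\mathbf Z$ by line 3, and has a child in $\mathbf S$ by line 5. This proves the first claim.

For the second, let $(\mathbf K,\mathbf F)$ be a $\mathbf Z$-free hedge. We use a noisy version of the parity construction of [Shpitser and Pearl, 2006]. Make $\mathbf U_{\mathbf B}$ constant, so that both models are $\mathbf B$-revealing, and fix $\varepsilon\in(0,1)$.

Each variable outside $\mathbf Z$ is a pair of signs $(a_i,w_i)$. For a surrogate, let $w_i=1$ if $Z_i=\emptyset$ and $w_i=-1$ otherwise. A surrogate in $\mathbf K$ also has an unrecorded sign $a_i$. The randomness used to draw this sign is stored in one of its latent parents, which exists because $\mathbf F$ is connected and has at least two members.

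*The signs $a_i$ in the first model.* Choose a spanning tree of bidirected edges on $\mathbf F$. For each tree edge $e$, store an independent fair sign $s_e$ in a latent variable of $G^-$ shared by its endpoints. For $j\in\mathbf F\setminus\mathbf K$, choose a child $\kappa(j)\in\mathbf F$. For $i\in\mathbf F$, draw $a_i$ with conditional mean

$$\varepsilon\prod_{e\ni i}s_e\prod_{j:\,\kappa(j)=i}a_j.$$

The signs $a_j$ used here are recorded, since $\mathbf F\setminus\mathbf K$ contains no surrogate. All other $a_i$ are fair.

Expand the product of the conditional densities into terms indexed by subsets of $\mathbf F$. A term survives averaging over the $s_e$ only if no tree edge leaves its subset, that is, only for $\emptyset$ and $\mathbf F$. In the term for $\mathbf F$, each $a_j$ with $j\notin\mathbf K$ occurs twice. So the density of the signs $a_i$, relative to the uniform law, is

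$$1+\varepsilon^{|\mathbf F|}\prod_{i\in\mathbf K}a_i.\tag{5}$$

*The signs $a_i$ in the second model.* Use a spanning tree on $\mathbf K$ alone. For $i\in\mathbf K$, draw $a_i$ with conditional mean $\varepsilon^{|\mathbf F|/|\mathbf K|}\prod_{e\ni i}s_e$. All other $a_i$ are fair. The same expansion again gives (5).

*The signs $w_i$ in both models.* For $j\in\mathbf C\setminus\mathbf Y$, choose a child $\rho(j)\in\mathbf C$. Let $\sigma_i$ be the product of the $w_j$ with $\rho(j)=i$, multiplied by $a_i$ if $i\in\mathbf K$. Draw $w_i$ with conditional mean $\varepsilon\sigma_i$. For a surrogate, this is achieved by the constant intensity $-\log\frac{1+\varepsilon\sigma_i}{2}$.

Both models satisfy Definition 1. They have the same law (5), and they generate the rest of $(\mathbf V,\boldsymbol\Lambda)$ from the signs $a_i$ in the same way. By Theorem 1 they agree on every $P_A$.

*The effects differ.* Apply $do(\mathbf x)$. Following $\rho$ from any member of $\mathbf C$ leads to exactly one member of $\mathbf Y$. Hence in both models

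$$E_{\mathbf x}\prod_{i\in\mathbf Y}w_i=\varepsilon^{|\mathbf C|}\,E_{\mathbf x}\prod_{i\in\mathbf K}a_i.$$

In the second model the last expectation is $\varepsilon^{|\mathbf F|}$. In the first, the parents of $\mathbf C$ lie in $\mathbf C\cup\mathbf X$, so the density of the signs $a_i$ on $\mathbf C$ involves only the factors in $\mathbf F\cap\mathbf C$. This is a proper subset of $\mathbf F$, because $\mathbf K$ is a maximal connected subset of $\mathbf C$. Only the empty term survives, and the expectation is zero. So the effects differ for every $\mathbf x$. $\square$

**Corollary 2.** *Let $\mathbf B=\emptyset$. Within the models of Definition 1, an effect is gate-identifiable if and only if it is identifiable from the hard experiments $P_{\mathbf z'}$, $\mathbf Z'\subseteq\mathbf Z$, given for almost every $\mathbf z'$.*

*Proof.* Gating determines the hard experiments by Corollary 1. Conversely, if the effect is gate-identifiable then GATE-ID succeeds. When $\mathbf B=\emptyset$ it uses the data only at line 3, where $Q_{\mathbf S}$ is the density of a hard experiment. $\square$

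Thus gates alone identify the same effects as full control of the surrogates. With a revealing baseline they also identify effects that full control does not, as we show next.

## 5 Finitely Many Experiments

The proof of Theorem 1 divides time ever more finely. This cannot be avoided.

**Theorem 5.** *For any finite set of schedules, there are two $\{Z\}$-revealing models for Fig. 1(a) that agree on $P$, on those gating experiments, and on $P_z$ for every $z$, but disagree on $P(y\mid do(x))$.*

*Proof.* Choose a cell $I=(0,\beta]$ that is contained in or disjoint from each schedule. Let $U=(s,s')$ be two independent fair signs, and set $\theta=\frac12+\frac{s'(2+s)}{8}$. Give $Z$ the intensity $\theta/(\beta-\theta t)$ for $t\in I$ up to its first event, and intensity $1$ otherwise. The four values of $\theta$ are distinct and $\Lambda(0+)=\theta/\beta$, so the model is revealing.

When $I$ is not gated, the first event has density $\theta/\beta$ on $I$. So under each of the schedules, and under the empty one, the law of $Z$ is affine in $\theta$. Averaging over $s'$ shows that $Z$ is independent of $s$.

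Let $X$ and $Y$ be signs that ignore $Z$ and $s'$. In the first model their conditional means are $s/2$ and $Xs/2$. In the second they are independent with means $0$ and $1/4$. In every listed regime, both models make $(X,Y)$ independent of $Z$ with density $1+y/4$. But $E[Y\mid do(x)]$ is $0$ in the first model and $1/4$ in the second. $\square$

Finitely many experiments can still overcome finitely many latent types. We determine how many for the design of [Bareinboim and Pearl, 2012]. Here the surrogates are ordinary binary variables, and a model is a collection of strictly positive probability tables.

**Theorem 6.** *Let $m,k\ge2$. Consider the complete acyclic diagram on $Z_1,\dots,Z_m,X,Y$, in this order, with a $k$-valued latent parent of all variables. Let the $Z_i$ be binary. Let $X$ and $Y$ be finite, each with at least two values, and with at least $k$ joint values. Suppose the hard experiments on all subsets of $\{Z_1,\dots,Z_m\}$ are available.*

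*a. If $k\le2^m-2$, then for almost every model, all models with the same data have the same $P(y\mid do(x))$.*

*b. If $k\ge2^m-1$, then for almost every model, some model with the same data has a different $P(y\mid do(x))$.*

*Proof.* See the Appendix. $\square$

So, with no arrow excluded, about one manipulable variable is needed per bit of confounding.

## Conclusion

Controlling a surrogate for part of the time can be more informative than controlling it throughout. For event processes with positive, left-continuous intensities, we showed that gating experiments are equivalent to observing the latent intensity paths. This gave a complete graphical condition and algorithm. The condition covers treatments that can be withheld but not imposed. With a revealing baseline, it also covers effects of non-manipulable variables in diagrams with no exclusion restriction on the surrogates.

The results have three limitations. First, the revealing assumption is substantive: a confounder that leaves the intensities unchanged is not removed, as in Fig. 1(c). Second, Theorem 2 uses that assumption only for an ancestral baseline, and the case of revealing surrogates downstream of a non-manipulable treatment remains open. Third, we prove identification and give no estimation rates. Theorem 1 inverts a moment generating function, which is an ill-posed operation, so practical estimators are likely to need further structure.

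## Appendix: Proof of Theorem 6

Let $p_u=P(u)$, and let $q_u$ be the law of $\mathbf Z$ given $u$. For a positive law $q$ on $\{0,1\}^m$, put

$$\phi_{\mathbf z}(q)=\bigotimes_{i=1}^m\big(1,\;q(z_i\mid z_{<i})\big)\in\mathbb R^{2^m}.$$

Let $\Phi_{\mathbf z}$ have columns $\phi_{\mathbf z}(q_u)$. Let $W_{\mathbf z}$ have entry $p_uP(x,y\mid\mathbf z,u)$ in row $u$ and column $(x,y)$, so its row sums form the vector $p$. The data are exactly the matrices $\Phi_{\mathbf z}W_{\mathbf z}$, whose rows are indexed by the set of surrogates left alone.

Let $n=2^{m-1}$. For a prefix $w\in\{0,1\}^{m-1}$, write $\phi_{(w,1)}(q)=(a,ta)$. Here $a=a_w(q)\in\mathbb R^n$ is the product of the first $m-1$ factors, and $t=q(1\mid w)$. One coordinate of $a_w(q)$ is $1$ and another is $q(w)$. As $q$ varies, the vectors $a_w(q)$ span $\mathbb R^n$ and the vectors $\phi_{\mathbf z}(q)$ span $\mathbb R^{2n}$. So for generic types, any subfamily of the $a_w(q_u)$ of size at most $n$ is independent, and each $\Phi_{\mathbf z}$ has maximal rank.

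**Part (a).** Generically $\Phi_{\mathbf z}W_{\mathbf z}$ has rank $k$. A competing model then has matrices $\Phi'_{\mathbf z}$ of rank $k$ with the same column spaces. It suffices to prove the following claim.

*For generic types, a positive law $q$ with $\phi_{\mathbf z}(q)\in\operatorname{col}\Phi_{\mathbf z}$ for all $\mathbf z$ is one of the $q_u$.*

Given the claim, the competitor's types are a permutation of the true ones. Since $\Phi_{\mathbf z}$ is injective, its matrices $W_{\mathbf z}$ agree up to the same permutation, and so its effect is the same.

Call $w$ *matched* if $a_w(q)=a_w(q_u)$ for some $u=u(w)$.

*Step 1: an unmatched prefix constrains the true parameters.* Fix an unmatched $w$. Write $a_0=a_w(q)$, $a_u=a_w(q_u)$, and $t_u=q_u(1\mid w)$. Let $\bar a_u$ be the image of $a_u$ in $\mathbb R^n/\mathbb Ra_0$; it is nonzero. If $(a_0,t_0a_0)$ lies in the span of the $(a_u,t_ua_u)$ for some $t_0$, then the vectors $(\bar a_u,t_u\bar a_u)$ are dependent.

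A nonempty subfamily $J$ of the $\bar a_u$ has rank at least $\max\{1,\min(|J|,n)-1\}$. Since $k\le2n-2$, this gives $|J|\le2\operatorname{rank}J$. By the matroid partition theorem [Edmonds, 1965], a finite family of vectors in which every subfamily satisfies this inequality splits into two independent families. Setting $t_u=0$ on one and $t_u=1$ on the other makes the vectors $(\bar a_u,t_u\bar a_u)$ independent. So dependence confines $(t_1,\dots,t_k)$ to a proper algebraic subset of $\mathbb R^k$.

*Step 2: generically every prefix is matched.* Fix generic marginals of the $q_u$ on prefixes. Fix a nonempty set $\mathcal E$ of unmatched prefixes, and the matches $u(w)$ outside it. The marginal of $q$ on prefixes is then prescribed outside $\mathcal E$, so it ranges over a semialgebraic set of dimension at most $|\mathcal E|-1$.

For each such marginal, Step 1 confines the $kn$ parameters $q_u(1\mid w)$ to a set of dimension at most $kn-|\mathcal E|$, because distinct prefixes involve disjoint parameters. The semialgebraic set of compatible pairs thus has dimension at most $kn-1$. Its projection to those parameters is null. There are finitely many choices of $\mathcal E$ and $u(\cdot)$, so generically $\mathcal E=\emptyset$.

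*Step 3: conclusion.* We now have $\sum_w q_{u(w)}(w)=1$. If $u(\cdot)$ is not constant, the left side is a nonconstant affine function of the true marginals. So generically $u(\cdot)$ equals a single type $u$.

Suppose $q(1\mid w)\ne q_u(1\mid w)$ for some $w$. Then the $k$-dimensional space $\operatorname{col}\Phi_{(w,1)}$ contains $(a_u,0)$, $(0,a_u)$, and the other $k-1$ columns. These $k+1\le2n$ vectors are generically independent, a contradiction. Hence $q=q_u$.

**Part (b).** For almost every $(p,q_1,\dots,q_k)$, we construct a sequence of different parameters $(p',q'_1,\dots,q'_k)$ converging to it, with matrices $H_{\mathbf z}\to I$ such that

$$\Phi'_{\mathbf z}H_{\mathbf z}=\Phi_{\mathbf z},\qquad H_{\mathbf z}\,p=p'.\tag{6}$$

Below, $^+$ denotes the pseudoinverse.

*Case $k\ge2n$.* Fix a prefix $w$. Since $k>n$, there is a nonzero $\gamma\in\mathbb R^k$ with $\sum_u p_u\gamma_u\,a_w(q_u)=0$. Add a small multiple of $\gamma_u$ to each $q_u(1\mid w)$, and keep $p'=p$. Then $\Phi'_{\mathbf z}p=\Phi_{\mathbf z}p$, and $\Phi'_{\mathbf z}$ has full row rank. So $H_{\mathbf z}=I+(\Phi'_{\mathbf z})^+(\Phi_{\mathbf z}-\Phi'_{\mathbf z})$ satisfies (6).

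*Case $k=2n-1$.* Send the parameters to the vectors $\Phi_{\mathbf z}p$ and the hyperplanes $\operatorname{col}\Phi_{\mathbf z}$. Only $\mathbf z=(w,1)$ matters, since $\phi_{(w,0)}$ is a fixed invertible linear image of $\phi_{(w,1)}$. We bound the dimension of the image.

- The second halves of these $n$ vectors contribute at most $n^2$.
- The first halves form $n$ experimental tables on the prefixes. Each has $n$ entries and at least one normalization, so they contribute at most $n(n-1)$.
- Each hyperplane contains the corresponding nonzero vector, so together they contribute at most $n(2n-2)$.

The total is $4n^2-3n$. The parameter space has dimension $2nk-1=4n^2-2n-1$, which is larger because $n\ge2$. By the constant rank theorem, a generic point is not isolated in its fiber. For nearby points of the fiber, $H_{\mathbf z}=(\Phi'_{\mathbf z})^+\Phi_{\mathbf z}$ satisfies (6), since $\Phi'_{\mathbf z}$ is injective with the same column space.

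*The effects differ.* In both cases some $H_{\mathbf z}$ is not diagonal. Otherwise the row of ones in $\Phi_{\mathbf z}$ and $\Phi'_{\mathbf z}$ would force every $H_{\mathbf z}=I$, and the parameters would coincide.

Put $W'_{\mathbf z}=H_{\mathbf z}W_{\mathbf z}$. Far enough along the sequence, this defines a positive model with the same data. Fix $x$ and $y$. Let $r_{\mathbf z}$ be column $(x,y)$ of $W_{\mathbf z}$, and let $s_{\mathbf z}$ be the sum of its columns with treatment value $x$. As $X$ and $Y$ each have at least two values, these vectors range over an open set. The two values of $P(y\mid do(x))$ are

$$\sum_{\mathbf z,u}p_u\,q_u(\mathbf z)\,\frac{(r_{\mathbf z})_u}{(s_{\mathbf z})_u}\qquad\text{and}\qquad\sum_{\mathbf z,u}p'_u\,q'_u(\mathbf z)\,\frac{(H_{\mathbf z}r_{\mathbf z})_u}{(H_{\mathbf z}s_{\mathbf z})_u}.$$

Since the $H_{\mathbf z}$ are near $I$ and not all diagonal, some row of some $H_{\mathbf z}$ has two nonzero entries. Its term has a pole along a hyperplane that is not a coordinate hyperplane. No other term of either sum has this pole, because $H_{\mathbf z}$ is invertible. So the two rational functions differ, and they agree only on a null set of $W$. A countable union over the sequence is still null. The set of models at which the effect is identified is semialgebraic, hence measurable, and it is null by Fubini's theorem. $\square$
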